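# Hardness of instance-optimal trace reconstruction at inverse-polylogarithmic retention

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct binary strings that are determined by polynomially many deletion traces but are hard to find from far more. There is an absolute constant $C$ such that, for every $c$, the following holds at retention probability $\lceil\log_2 n\rceil^{-K}$ for a suitable $K=K(c)$. Maximum likelihood over all $2^n$ strings recovers each string in our family from $n^C$ traces. Recovering these strings from $n^c$ traces is NP-hard under randomized reductions. The traces are ordinary independent outputs of the channel. Consequently, unless $\mathrm{NP}=\mathrm{RP}$, no decoder that is uniform in the retention probability runs in time polynomial in the input length and the sample complexity of the individual string. The construction does not cover fixed retention probabilities.

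## 1 Introduction

The deletion channel keeps each bit of a binary string independently with probability $p$ and closes up the gaps. Its output is called a trace. In trace reconstruction, one receives the length $n$, the probability $p$, and independent traces, and must find the string.

A recent decoder of OpenAI [18] does this in time polynomial in a worst-case sample budget, with an exponent independent of $p$. Many strings are determined by far fewer traces, and maximum likelihood exploits this automatically. Can an efficient decoder do the same? We show that, unless $\mathrm{NP}=\mathrm{RP}$, the budget in that uniform guarantee cannot be replaced by the number of traces that the input actually needs.

### 1.1 The hardness theorem

Write $\mu(x)$ for the law of a trace of $x$, and $\|\cdot\|$ for the $\ell^1$ norm. For $x\in\{0,1\}^n$, define

$$\operatorname{sep}_p(x)=\min\{\|\mu(x)-\mu(y)\|:\ y\in\{0,1\}^n,\ y\ne x\}.$$

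Distinguishing $x$ from its nearest competitor takes $\Omega(1/\operatorname{sep}_p(x))$ traces. Conversely, after $N$ traces, a fixed $y\neq x$ has likelihood at least that of $x$ with probability at most

$$\Big(\sum_w\sqrt{\mu(x)(w)\,\mu(y)(w)}\Big)^N\le\exp(-N\operatorname{sep}_p(x)^2/8).$$

Maximum likelihood therefore succeeds with $O(n/\operatorname{sep}_p(x)^2)$ traces. Thus $1/\operatorname{sep}_p(x)$ measures the sample complexity of $x$, up to squaring and a factor of $n$.

**Theorem 1.1 (Separated strings with simulable traces).** There is an absolute constant $C_0$ such that every integer $c\ge1$ admits an integer $K$ and a number $\alpha>0$ with the following property. Let $n$ be sufficiently large, and let $p$ be a rational number, written with at most $n$ bits, satisfying

$$n^{-1/2}\le p\le(\log n)^{-K}.\tag{1.1}$$

Put $\nu=\lfloor n^\alpha\rfloor$. For every system $Q$ of at most $2\nu$ quadratic equations in $\nu$ unknowns over $\mathbb F_2$ that has exactly one solution, there is a string $x_Q\in\{0,1\}^n$ such that:

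1. $\operatorname{sep}_p(x_Q)\ge n^{-C_0}$.
2. Given $n,p,Q$, one can sample in polynomial time from a law within $n^{-c-1}$ of $\mu(x_Q)$.
3. Given $n,p,x_Q$, one can compute the solution of $Q$ in polynomial time.
4. Given $n,p$ and $n^{O(c)}$ traces, one can find $x_Q$ with probability at least $2/3$ in time $n^{O(c)}$.

The algorithms depend only on $c$.

The theorem is unconditional, and its first assertion compares $x_Q$ with every binary string of the same length. Complexity assumptions enter only in its consequences.

**Corollary 1.2 (A gap of arbitrary polynomial size).** Fix $c$, and put $p=\lceil\log_2n\rceil^{-K}$ with $K$ as above. Consider algorithms that use $n^c$ traces and recover, with probability at least $2/3$, every $x$ satisfying $\operatorname{sep}_p(x)\ge n^{-C_0}$. Unless $\mathrm{NP}=\mathrm{RP}$, none runs in polynomial time. Under the randomized exponential time hypothesis, there is $\beta=\beta(c)>0$ such that none runs in time $\exp(n^\beta)$.

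**Corollary 1.3 (No uniform instance-wise decoder).** Let $|p|$ denote the binary length of $p$. Unless $\mathrm{NP}=\mathrm{RP}$, there are no randomized algorithm and constant $c$ such that, for all $n$, rational $p$, and $x$, the algorithm outputs $x$ with probability at least $2/3$ within

$$\big(n+|p|+1/\operatorname{sep}_p(x)\big)^c$$

steps.

At the retention probability of Corollary 1.2, the decoder of [18] recovers every string with quasipolynomial time and samples. Under the exponential time hypothesis, restricting it to $n^c$ traces forces stretched-exponential time, even on strings for which $O(n^{2C_0+1})$ traces suffice. The constant $K$ grows with $c$. We do not prove a gap at any fixed $p$.

### 1.2 History and relation to earlier work

Batu, Kannan, Khanna, and McGregor introduced the problem in its present form [2]. At fixed $p$, the worst-case sample bound fell from $\exp(\widetilde O(n^{1/2}))$ [13] to $\exp(O(n^{1/3}))$ [10, 16], and then to $\exp(\widetilde O(n^{1/5}))$ [6]. Burudgunte, Valiant, and Wang obtained a quasipolynomial bound whenever $1/p$ is polylogarithmic, and left the running time open [4]. The decoder in [18, Theorem 1.1] uses $M=\exp(p^{-1}(\log n)^{O(1)})$ traces and $(n+|p|+M)^{O(1)}$ bit operations. Cheng, Grigorescu, Li, Sudan, and Zhu proved that maximum likelihood is sample-optimal up to a factor $O(n)$ [8]. Corollary 1.2 limits how closely an efficient algorithm can imitate it on individual strings.

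Earlier lower bounds count samples or restrict the available statistics. Polynomial sample bounds [12, 5] were followed by OpenAI's bound $n^{\Omega(\log\log n)}$ at fixed $p$ [17]. Restricted statistics are treated in [10, 16, 7]. These results do not constrain an unrestricted decoder on a well-separated string. We know of no earlier computational lower bound for that task.

Decatur, Goldreich, and Ron established gaps between statistical and computational sample complexity under cryptographic assumptions [11]. Daniely, Linial, and Shalev-Shwartz obtained one for halfspaces under an average-case assumption [9]. Blanc, Koch, Strassle, and Tan derived such gaps from NP-hardness, using concept classes built from a verifier [3]. Here the candidate class is the whole cube, so the trace law itself must enforce the constraints of the reduction.

Several tools are borrowed. Lemma 2.1(c) and Section 3.1 are simplified small-$p$ versions of ideas in [17], which combines common mass between consecutive powers of a word with recursive Thue–Morse cancellation. Such cancellation also appears in [13]. Our masks use additive secret sharing against a bounded number of probes, as in [15]. The array problem is in the spirit of the hardness of recovering integer tables from marginals [14]. All the trace estimates are proved below.

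### 1.3 Proof strategy and additional ingredients

We first construct two words $A,B$ whose trace laws are within $n^{-2}$. Nevertheless, a copy of $B$ among copies of $A$ can be recognized in a trace with probability at least about $n^{-8}$. We call it a marker. Statistics of seven markers then have a fixed polynomial cost, whereas terms involving more than $r$ markers contribute only $O(n^{-r-1})$ to the trace law.

Next we encode a solution of $Q$ in an integer array whose rows have $r$ indices. Each row contains a masked solution and integer slack variables. Sums of degree-four polynomials over slices determine this array among all integer arrays. Averaging over any one index, however, erases the solution from every polynomial of suitably bounded degree. A nonsolution gives the same averages with half-integer slack.

The entries become displacements of markers, and the indices become widely separated distance scales. Seven markers suffice to measure the slice sums, which proves separation. A set of at most $r$ markers leaves some index averaged. We can therefore approximate the trace law using the half-integer array, without knowing a solution.

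Section 2 gives the smoothing estimates, and Section 3 constructs the markers. Sections 4 and 5 construct the array and prove separation. Section 6 gives the sampler and proves the main statements.

Throughout, fix

$$r=c+1,\qquad \delta=2^{-r-8},\qquad e=3r/\delta,\qquad R=\lceil n^\delta\rceil.\tag{1.2}$$

We assume (1.1) and take $n$ large in terms of $c$. The letter $C$ denotes absolute constants.

## 2 Displacements in a smooth background

Multiply finitely supported signed measures on words by extending concatenation bilinearly. The identity $1$ is the point mass at the empty word. Then

$$\mu(ww')=\mu(w)\mu(w'),\qquad \|\eta\eta'\|\le\|\eta\|\,\|\eta'\|.$$

### 2.1 Smooth words

Call a word $A$, with $a=\mu(A)$, *$\ell$-smooth* if

$$\|a^M(a-1)\|\le\sqrt{\ell/M}\qquad(M=1,2,\ldots).$$

**Lemma 2.1 (Smoothing).** There is an absolute integer $C_1\geq1$ such that:

(a) The word $0$ is $C_1p$-smooth for $p\le1/2$.

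(b) If $A$ is $\ell$-smooth, then $A^G$ is $G\ell$-smooth.

(c) If $\|a^{M_0}(a-1)\|\le1$ for an integer $M_0\ge1$, then $A$ is $C_1M_0$-smooth.

*Proof.* By unimodality, the distance between $\operatorname{Bin}(M,p)$ and its unit translate is twice its largest atom, hence at most $C/\sqrt{Mp}$. The norm in (a) is $p$ times this distance. For (b), telescoping gives $\|a^{GM}(a^G-1)\|\le G\sqrt{\ell/(GM)}$.

In (c), the laws $a^{M_0}$ and $a^{M_0+1}$ share a component of mass $1/2$. Draw $M$ fair bits. For each bit $b$, independently draw a word with law $a^{M_0+b}$. Let $W$ be their concatenation and $S$ the sum of the bits.

The number $F$ of words drawn from the common component is $\operatorname{Bin}(M,1/2)$. Given which words these are, all the words, and the other bits, those $F$ bits remain independent and fair. Thus the laws of $(W,S)$ and $(W,S+1)$ are within $C/\sqrt M$. With $b_s=\Pr(S=s)$, this says

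$$\sum_s\|b_sa^{MM_0+s}-b_{s-1}a^{MM_0+s-1}\|\le C/\sqrt M.$$

Since also $\sum_s|b_s-b_{s-1}|\le C/\sqrt M$, we obtain

$$\sum_sb_s\|a^{MM_0+s}(a-1)\|\le 2C/\sqrt M.$$

The norm $\|a^N(a-1)\|$ is nonincreasing in $N$, so it is at most $2C/\sqrt M$ for $N\ge2MM_0$. Take $M=\lfloor N/(2M_0)\rfloor$, and use the bound two when this is zero. ∎

### 2.2 Polynomial dependence on a displacement

**Lemma 2.2 (Interpolation).** Let $A$ be $\ell$-smooth, let $d\le L$ and $M$ be positive integers, and suppose $\gamma=2L\sqrt{\ell/M}\le1/2$. For a signed measure $\eta$, put

$$\psi(t)=a^{dM+t}\,\eta\,a^{dM+L-1-t},\qquad \widetilde\psi(t)=\sum_{k<d}\binom tk\Delta^k\psi(0),$$

where $\Delta$ is the forward difference. Then

$$\|\psi(t)-\widetilde\psi(t)\|\le\gamma^d\|\eta\|\qquad(t=0,\ldots,L-1).$$

Moreover, $\|\widetilde\psi(t)\|\le2\|\eta\|$ for every real $t\in[0,L]$.

*Proof.* The operator $D\eta=a^M\big((a-1)\eta-\eta(a-1)\big)a^M$ has norm at most $\gamma/L$. For $k\le d$ and $t+k<L$, the measure $\Delta^k\psi(t)$ is $D^k\eta$ multiplied on both sides by powers of $a$. Its norm is therefore at most $(\gamma/L)^k\|\eta\|$.

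The remainder in Newton's formula is a nonnegative combination of $d$th differences, with total weight $\binom td\le L^d$. This gives the first bound. The second follows from $|\binom tk|\le L^k$ and $\sum_k\gamma^k\le2$. ∎

We also use Prouhet's identity [1]. Partition $\{0,\ldots,b^d-1\}$ according to the base-$b$ digit sum $s(i)$ modulo $b$. Every polynomial of degree less than $d$ has the same sum on each class. Indeed, for a nontrivial $b$th root of unity $\zeta$,

$$\sum_i\zeta^{s(i)}z^i=\prod_{k<d}\sum_{t<b}\zeta^tz^{tb^k}$$

vanishes to order at least $d$ at $z=1$.

## 3 Faint markers

### 3.1 The recursive construction

Put $E=\lceil\log_2n\rceil^2$ and $\lambda_j=2^j\log_2(1/p)$. Let $J$ be least with $\lambda_J\ge4\log_2n$. By (1.1), $J\ge1$ and $\lambda_J<8\log_2n$.

Start with the words $A_0=0$ and $B_0=1$, of length $m_0=1$, and set $\ell_0=C_1p$. At stage $j<J$, define

$$e_j=2\lceil\sqrt{\lambda_j}\rceil,\qquad L_j=2^{e_j},\qquad \theta_j=\frac1{300L_j},\qquad H_j=\Big\lceil\frac{E}{\theta_j^2pm_j}\Big\rceil,$$

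$$g_j=H_jm_j,\qquad \ell_j'=\lceil H_j\ell_j\rceil,\qquad M_j=16L_j^4\ell_j',\qquad N_j=2e_jM_j+3L_j+1.$$

An *empty slot* is $A_j^{H_j}$, and an *occupied slot* is $B_jA_j^{H_j-1}$. Both new words consist of $N_j$ slots, numbered from $-e_jM_j$ to $3L_j+e_jM_j$.

Slots $0$ and $3L_j$ are occupied in both words. For $0\le t<L_j$, slot $L_j+t$ is occupied in $B_{j+1}$ when $t$ has even binary digit sum, and in $A_{j+1}$ when it has odd digit sum. All other slots are empty. Set

$$m_{j+1}=N_jg_j,\qquad \ell_{j+1}=4C_1N_j\ell_j'.$$

**Proposition 3.1 (A close, smooth pair).** If $K$ is large enough in terms of $\delta$, then $A=A_J$ is $n^\delta$-smooth. With $B=B_J$ and $m=m_J$,

$$1\le pm\le n^\delta,\qquad \|\mu(B)-\mu(A)\|\le n^{-2}.$$

*Proof.* The definitions give $pm_j\le\ell_j$ by induction, and $pm_j\ge1$ for $j\ge1$. Hence $\ell_j'\le CEL_j^2\max(\ell_j,1)$, including at $j=0$. It follows that

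$$\ell_{j+1}\le CE^2L_j^9\max(\ell_j,1)^2.$$

We have $\sum_j2^{-j}e_j\le C\sqrt{\lambda_0}$ and $\lambda_0\ge K\log_2\log n$. For large $K$ and $n$, therefore,

$$\log_2\ell_j\le C2^j(\log E+\sqrt{\lambda_0})\le\delta\lambda_j/8.\tag{3.1}$$

Likewise, the sequence $\varepsilon_0=2p$, $\varepsilon_{j+1}=3L_j^2\varepsilon_j^2$ satisfies

$$2^{-\lambda_j}\le\varepsilon_j\le2^{-\lambda_j+C2^j\sqrt{\lambda_0}}\le2^{-\lambda_j/2}.\tag{3.2}$$

We prove inductively that $A_j$ is $\ell_j$-smooth and $\|\mu(B_j)-\mu(A_j)\|\le\varepsilon_j$. Both assertions hold at $j=0$. At stage $j$, let $a$ and $a+\eta$ be the laws of an empty and an occupied slot. The empty slot is $\ell_j'$-smooth, and $\|\eta\|\le\varepsilon_j$.

Expand the two new laws in $\eta$. Each word has at most $L_j$ occupied slots, and $L_j\varepsilon_j\le1$. Its terms of degree at least two thus have total norm at most $L_j^2\varepsilon_j^2$.

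In the difference of the laws, the constant terms cancel, as do the linear terms from slots $0$ and $3L_j$. Apply Lemma 2.2 to the other linear terms, with $d=e_j$ and $\gamma=1/(2L_j)$. Their polynomial approximations cancel by Prouhet's identity. The remainder has norm at most

$$L_j2^{-e_j^2}\varepsilon_j\le L_j\varepsilon_j^2.$$

The new distance is therefore at most $\varepsilon_{j+1}$.

For smoothness, put $T=4N_j\ell_j'$. Lemma 2.1(b) gives $\|a^{N_jT}(a^{N_j}-1)\|\le1/2$. Replacing $a^{N_j}$ by $\mu(A_{j+1})$ changes this norm by at most

$$(2T+1)L_j\varepsilon_j\le3\cdot2^{\lambda_j/4+e_j-\lambda_j/2}\le1/2.$$

Lemma 2.1(c) completes the induction. Now use (3.1) and (3.2) at $j=J$. ∎

### 3.2 Recognizing markers in a trace

Fix a positive multiple $n'\le n$ of $m$. Every string of length $n$ is *$0$-parsed*. For $j\ge1$, a string is *$j$-parsed* if its first $n'$ bits form a concatenation of copies of $A_j,B_j$, and its remaining bits are zero. A $(j+1)$-parsed string is also $j$-parsed. The copies of $B_j$ in the parse are its *$j$-markers*.

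Designate $2^j$ ones of $B_j$ as *keys*. The key of $B_0$ is its only bit. The keys of $B_{j+1}$ are those of the markers in slots $L_j$ and $2L_j-1$. Both slots are occupied because $e_j$ is even. The *location* of a marker is the position of its first key. A marker *survives* if all its keys are retained, which has probability $p^{2^j}\ge n^{-8}$.

Call a deletion pattern *good* if, for every $d$, each interval of $d$ positions retains within $\sqrt{E\max(pd,E)}$ of $pd$ bits. Bernstein's inequality bounds the probability of a bad pattern by

$$2n^2\exp(-3E/8)=n^{-\omega(1)}.$$

The *apparent distance* $\widehat d$ between two trace bits is their rank difference divided by $p$. On a good pattern, their input distance $d$ satisfies

$$|\widehat d-d|\le\theta\max(d,g)\qquad\text{whenever }0<\theta\le1,\ \ pg\ge E/\theta^2.\tag{3.3}$$

Write $I_\theta(D)=[(1-10\theta)D,(1+10\theta)D]$. The *$0$-marks* of a trace are its ones. A *$(j+1)$-mark* is a $j$-mark for which some later $j$-mark lies at apparent distance in $I_{\theta_j}((L_j-1)g_j)$. Marks are computable from the trace alone.

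**Lemma 3.2 (Marks are surviving markers).** For a $j$-parsed input and a good deletion pattern, the $j$-marks are exactly the first keys of the surviving $j$-markers.

*Proof.* This is clear for $j=0$. In a $(j+1)$-parsed string, two $j$-markers are either $sg_j$ apart, for an integer $1\le s\le3L_j$, or more than $2e_jM_jg_j$ apart. By (3.3), their apparent distance is in the prescribed window exactly when their distance is $(L_j-1)g_j$. That distance occurs only between slots $L_j$ and $2L_j-1$ of a copy of $B_{j+1}$. Induction finishes the proof. ∎

### 3.3 Close trace laws give equal moments

Let $U$ be a set of locations. For a fixed $\theta$, call $D>0$ *isolated* if every distance in $U$ either lies within $\theta D$ of $D$ or differs from $D$ by more than $20\theta D$. An increasing tuple has *type* $(D_1,\ldots,D_{k-1})$ if its successive gaps lie in the windows $I_\theta(D_s)$. We take $C_0=80$.

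**Lemma 3.3 (Moment transfer).** Let $x,y$ be $j$-parsed, with marker locations $U,V$, and suppose $\|\mu(x)-\mu(y)\|<n^{-C_0}$. Assume that $\theta\le1/100$, that $pg\ge E/\theta^2$, and that the points of $U$ are at least $g$ apart.

(a) Every distance in $V$ is within $3\theta d$ of some distance $d$ in $U$.

(b) Let $1\le k\le7$, let $D_1,\ldots,D_{k-1}$ be isolated, and let $f$ be a polynomial of degree at most four. Then the sum of $f(u_1,\ldots,u_k)$ over tuples of type $(D_1,\ldots,D_{k-1})$ is the same in $U$ and $V$.

*Proof.* Let $d'$ be a distance in $V$. With probability at least $n^{-16}/2$, a trace of $y$ has two marks whose apparent distance is within $\theta\max(d',g)$ of $d'$. Under $x$, this event is more likely than a bad pattern. Some good pattern for $x$ therefore realizes it. By Lemma 3.2 and (3.3), some distance $d\ge g$ in $U$ satisfies

$$|d-d'|\le\theta d+\theta\max(d,d').$$

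This proves (a).

On a good pattern for $y$, both $d'$ and its apparent value are now within $5\theta d$ of $d$. If $D$ is isolated, they are consequently both inside $I_\theta(D)$ or both outside it. The same holds for distances in $U$.

For (b), it suffices to take $f$ to be a monomial in $u_1,u_2-u_1,\ldots,u_k-u_{k-1}$. The two sums are then integers. Condition on the survival of $k$ specified markers. The trace rank of the first location is $1+\operatorname{Bin}(u_1-1,p)$. The successive rank differences are

$$2^j+\operatorname{Bin}(u_{s+1}-u_s-2^j,p),$$

and all these variables are independent.

For $Z\sim\operatorname{Bin}(d,p)$, one has $\mathbb E\binom Zi=p^i\binom di$. There is thus a polynomial $\widehat f$ in the ranks, depending only on $f,p,j$, whose conditional mean is $f$. On $[0,n]^k$ it is bounded by $C(n/p)^4\le n^7$.

Let $T_f$ be the sum of $\widehat f$ over increasing tuples of marks with apparent gaps in the prescribed windows. Always $|T_f|\le n^{k+7}$. On a good pattern, this sum ranges over precisely the surviving marker tuples of the prescribed type. For either input,

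$$\mathbb E T_f=p^{k2^j}\sum f(u_1,\ldots,u_k)\pm n^{-\omega(1)}.\tag{3.4}$$

The two integer sums differ by at most $n^{56}(n^{14-C_0}+n^{-\omega(1)})<1$, so they are equal. ∎

### 3.4 Every close string uses the same two words

**Proposition 3.4 (Forced parsing).** If $x$ is $J$-parsed and $y\in\{0,1\}^n$ satisfies $\|\mu(x)-\mu(y)\|<n^{-C_0}$, then $y$ is $J$-parsed.

*Proof.* Suppose $y$ is $j$-parsed, with $j<J$. In this proof, abbreviate $L_j,g_j,\theta_j$ to $L,g,\theta$, and put $P=m_{j+1}$ and $\rho=n'/P$.

Every distance in $U$ is either $sg$, with $1\le s\le3L$, or within $3Lg\le\theta P$ of a positive multiple of $P$. Thus $P$ and all these values $sg$ are isolated. By Lemma 3.3(a), each distance in $V$ belongs to some $I_\theta(sg)$ or is at least $0.9P$.

Apply Lemma 3.3(b) with $f=(u_2-u_1-sg)^2$. Every distance of $V$ in $I_\theta(sg)$ must equal $sg$. Hence $V$ splits into groups of diameter at most $3Lg$, separated by at least $0.9P$. Each group lies on a grid of spacing $g$.

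Call a group *full* if its diameter is $3Lg$. We now use $f=1$. Counting pairs of type $(3Lg)$ shows that there are $\rho$ full groups. Counting triples of type $(sg,(3L-s)g)$ shows that their interior points use only slots $L,\ldots,2L-1$, and number $\rho L/2$ in total.

The corresponding counts of quadruples show that no full group uses slots $L+t$ and $L+t'$ with opposite digit-sum parities. Each full group thus has at most $L/2$ interior points, and therefore exactly that many. Its pattern is that of $A_{j+1}$ or $B_{j+1}$. Since $|V|=|U|$, there are no other groups.

There are $\rho-1$ quadruples of type $(3Lg,P,3Lg)$. In $V$, each consists of the ends of two consecutive groups, so every consecutive pair occurs. Taking $f=(u_3-u_1-P)^2$ shows that the left ends form a progression of step $P$. Finally, take $f=u_1$ on pairs of type $(3Lg)$. The progression starts at the same position as in $x$, so $y$ is $(j+1)$-parsed. ∎

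## 4 An integer array with a hidden solution

### 4.1 Masks and slack variables

Put $S=2re+1$ and $\kappa=2reS$. We need a list of vectors in $\{0,1\}^{\nu\times S}$ such that any $\kappa$ coordinates of a uniformly chosen member are independent fair bits.

Take a field of characteristic two and size in $[\nu S,2\nu S)$. Evaluate every polynomial of degree less than $\kappa$ at $\nu S$ distinct points, and keep the first binary coordinate of each value. Interpolation shows that this list has the required property. Its length is $\Omega\le(2\nu S)^\kappa$.

Set $L=\Omega^e$ and $\alpha=\delta/(2e\kappa)$, so that $L\le R$. For $0\le i<L$, let $\omega(i)$ be the list member indexed by the base-$\Omega$ digit sum of $i$ modulo $\Omega$. By Prouhet's identity,

$$\sum_{i<L}i^d\varphi(\omega(i))=\Big(\sum_{i<L}i^d\Big)\,\mathbb E\varphi\qquad(0\le d<e)\tag{4.1}$$

whenever $\varphi$ depends on at most $\kappa$ coordinates. The expectation is over independent fair bits.

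Write each equation of $Q$ as $P\equiv0\pmod2$, where $P$ has coefficients in $\{0,1\}$. Let $\xi\in\{0,1\}^\nu$ be arbitrary. The array $X^\xi$ has a row for every $(i_1,\ldots,i_r)\in\{0,\ldots,L-1\}^r$. That row contains

$$w_{t,j,s}=\omega_{j,s}(i_t),\qquad z_j=\Big(\xi_j+\sum_{t,s}w_{t,j,s}\Big)\bmod2,\qquad \sigma_P=\tfrac12P(Z),$$

for $1\le t\le r$, $1\le j\le\nu$, $1\le s\le S$, and $P\in Q$. Here $Z_j=z_j+\sum_{t,s}w_{t,j,s}$, and $P(Z)$ is evaluated over the integers.

Place these entries in fixed columns among $1,\ldots,L-2$, and fill the other columns of $0,\ldots,L-1$ with zeros. Since $L\ge(\nu S)^{e\kappa}$, there is room, and all entries lie in $[0,L-1]$. With $i_0$ as column index, call $(i_0,\ldots,i_r)$ an *address*.

We have $Z\equiv\xi\pmod2$. Thus $X^\xi$ is an integer array exactly when $\xi$ solves $Q$.

### 4.2 What the sums determine

A *slice* is the set of rows with $i_t=b$, for fixed $1\le t\le r$ and $0\le b<L$.

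**Lemma 4.1 (Uniqueness).** Let $\xi$ be the unique solution of $Q$, and let $Y$ be an integer array. Suppose every polynomial of degree at most four in the entries of a row has the same sum over each slice of $Y$ as over that slice of $X^\xi$. Then $Y=X^\xi$.

*Proof.* On the slice $i_t=b$ of $X^\xi$, the polynomials

$$w_{t,j,s}-\omega_{j,s}(b),\qquad z_j^2-z_j,\qquad 2\sigma_P-P(Z)$$

vanish, as do the unused columns. Summing their squares shows that they also vanish on that slice of $Y$.

Every row of $Y$ therefore has the correct masks and Boolean entries $z_j$. Its slack variables are integers, so $Z\bmod2$ solves $Q$ and equals $\xi$. This determines the entries $z_j$, and then the entries $\sigma_P$. ∎

**Lemma 4.2 (One averaged index hides the assignment).** Fix $1\le t\le r$ and $k\le r$ addresses. Let $X_1(i),\ldots,X_k(i)$ be the entries of $X^\xi$ obtained by setting $i_t=i$ in all of them. If a polynomial $f$ has degree less than $e$ in each variable, then

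$$\sum_{i<L}f(i,X_1(i),\ldots,X_k(i))$$

is independent of $\xi\in\{0,1\}^\nu$.

*Proof.* Substitute the quadratic formulas for the slack variables. Their coefficients do not depend on $\xi$. It remains to consider $i^d$, with $d<e$, times a product of at most $2re$ bits of the forms $w$ and $z$.

This product depends on at most $\kappa$ coordinates of $\omega(i)$. By (4.1), we may replace those coordinates by fair bits. For each $j$, choose $s$ such that $w_{t,j,s}$ is not a factor; this is possible because $S>2re$. In all the rows involved, $\xi_j$ and $\omega_{j,s}$ then enter only through their sum modulo two. That sum is uniform for either value of $\xi_j$. ∎

## 5 From the array to a separated string

### 5.1 The layout

From now on, $\xi$ is the unique solution and $X=X^\xi$. Define

$$G_{-1}=1,\qquad G_{t+1}=G_t(L+2eR^5G_t)\quad(-1\le t\le r).$$

The *cell* at address $i$ is

$$A^{eR^5+X(i)}\,B\,A^{eR^5+L-1-X(i)}.$$

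Cells are also called $(-1)$-blocks. For $0\le t\le r$, a *$t$-block* concatenates the $L$ $(t-1)$-blocks with given $i_{t+1},\ldots,i_r$, in increasing order of $i_t$. It adds $eR^5G_t^2$ copies of $A$ on each side. Its length is $mG_{t+1}$.

Let $x_Q$ be the single $r$-block followed by zeros. To check that it fits, note that $G_{t+1}\le R^6G_t^2$. Thus

$$G_{r+1}\le R^{6\cdot2^{r+2}}\le n^{1/8},\qquad n':=mG_{r+1}\le n^{1/2+\delta+1/8}\le n.$$

The string is $J$-parsed. For a fixed offset $u_*$, its markers have locations

$$u(i)=u_*+m\Big(X(i)+\sum_{t=0}^ri_tG_t\Big).\tag{5.1}$$

Put $\theta=1/(100L)$ and $g=mG_0/2$. Then $pg\ge R^5\ge E/\theta^2$. Suppose the highest coordinate in which two addresses differ is $t$, and the difference is $b>0$. Their distance differs from $bG_tm$ by at most $2LG_{t-1}m\le\theta G_tm$.

Call the numbers $bG_tm$, with $1\le b<L$ and $0\le t\le r$, the *nominal distances*. Consecutive nominal distances have ratio at least $1+100\theta$. They are therefore isolated, and their windows are disjoint. The markers are at least $g$ apart, so Lemma 3.3 applies.

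### 5.2 Separation from every other string

**Proposition 5.1.** One has $\operatorname{sep}_p(x_Q)\ge n^{-C_0}$.

*Proof.* Suppose $\|\mu(x_Q)-\mu(y)\|<n^{-C_0}$. By Proposition 3.4, $y$ is $J$-parsed. Let $V$ be its set of marker locations. We show that it equals the set $U$ in (5.1).

*Recovering the addresses.* By Lemma 3.3(a), every distance in $V$ lies in a nominal window. In particular, it is within $G_tm/10$ of some $bG_tm$. Being at distance at most $LG_tm$ is therefore an equivalence relation on $V$; call its classes $t$-clusters. The $(-1)$-clusters are singletons, and $V$ is one $r$-cluster.

For $t\ge0$, measure the distance of each point from the leftmost point of its $t$-cluster. Divide by $G_tm$ and round to an index in $\{0,\ldots,L-1\}$. The rounding error is at most $1/10$. Two points of the cluster receive the same index exactly when they belong to the same $(t-1)$-cluster.

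These indices give an injection from $V$ to the set of addresses. It is a bijection, because Lemma 3.3(b) gives $|V|=|U|=L^{r+1}$. Write $v(i)$ for the point with address $i$.

If two addresses have highest difference $b>0$ in coordinate $t$, the distance of their points in $V$ is within $G_tm/5$ of $bG_tm$. It must therefore lie in $I_\theta(bG_tm)$. Thus the tuples of any nominal type have the same addresses in $U$ and $V$.

*Recovering the entries.* Define

$$Y(i)=\frac{v(i_0,i_1,\ldots,i_r)-v(0,i_1,\ldots,i_r)}m-i_0G_0.$$

This is an integer because $y$ is $J$-parsed. The same formula applied to $u$ gives $X$.

Fix a monomial of degree at most four in the entries of a row. List its columns together with $0$ and $L-1$, and prescribe their successive nominal gaps. The column differences sum to $L-1$. Hence the tuples of this type are exactly those columns in each row. There are at most six points, and the monomial is a polynomial of degree at most four in their locations. Lemma 3.3(b) shows that its sum over all rows is the same for $X$ and $Y$.

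Now append one gap of nominal length $bG_tm$, with $t\ge1$. A row is counted $L^t$ times if $i_t\le L-1-b$, and is otherwise not counted. Subtracting these identities for successive $b$, together with the identity for all rows, gives equality over every slice. Lemma 4.1 yields $Y=X$.

*Recovering the offsets.* We now know that $v(i)-u(i)$ is independent of $i_0$. Suppose it is independent of $i_0,\ldots,i_{t-1}$, where $1\le t\le r$. Use tuples of type

$$\big((L-1)G_0m,\ G_tm,\ (L-1)G_0m\big)$$

and the polynomial $f=(u_3-u_1-G_tm)^2$. These tuples consist of the ends of two rows in adjacent $(t-1)$-blocks of one $t$-block.

Fix such a pair of blocks. Column zero has entry zero, so (5.1) shows that $u_3-u_1-G_tm$ sums to zero over their pairs of rows. Passing from $U$ to $V$ adds one constant $d$ to all these quantities. The sum of their squares increases by a positive multiple of $d^2$.

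The total increase is zero by Lemma 3.3(b), so every such $d$ vanishes. By induction, $v(i)-u(i)$ is constant. The case $k=1$, $f=u_1$ makes this constant zero. Hence $y=x_Q$. ∎

## 6 Sampling traces without the solution

In this section, constants multiplying error bounds may depend on $c$.

### 6.1 A polynomial approximation to the trace law

Put $a=\mu(A)$ and $\eta=\mu(B)-a$. The law of a cell is $a^{G_0}+\psi(X(i))$, where $\psi$ is as in Lemma 2.2 with $d=e$ and $M=R^5$.

That lemma also applies to $A^{G_t}$, which is $G_tR$-smooth, with $M=R^5G_t$. In both cases, (1.2) gives

$$\gamma\le2/R,\qquad \gamma^e=O(n^{-3r}).\tag{6.1}$$

Let $W$ be a real array with entries in $[0,L-1]$, and let $F$ be a set of cells. Write $\mu(x_Q)$ as the product of the laws of its cells and padding. Replace the factor at each $i\in F$ by $\widetilde\psi(W(i))$, and every other cell factor by $a^{G_0}$. Call the result $\Phi_F(W)$, and put

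$$\Phi(W)=\sum_{|F|\le r}\Phi_F(W).$$

The map $\Phi$ does not depend on the solution. Let $X^0$ be the array of the all-zero assignment, whose slack entries may be half-integers.

**Proposition 6.1 (The solution can be replaced by zero).** One has

$$\|\mu(x_Q)-\Phi(X^0)\|=O(n^{-r-1}).$$

*Proof.* Expand all the cell factors in $\mu(x_Q)$. There are at most $n$ cells, and $\|\eta\|\le n^{-2}$. Terms with more than $r$ factors $\psi$ thus have total norm $O(n^{-r-1})$. In the other $O(n^r)$ terms, replace $\psi$ by $\widetilde\psi$. Lemma 2.2 and (6.1) give

$$\|\mu(x_Q)-\Phi(X^\xi)\|=O(n^{-r-1}).$$

It remains to compare $\Phi(X^\xi)$ with $\Phi(X^0)$. Their terms with $F=\varnothing$ agree.

Say that $F$ *branches at $t$* if it meets two $(t-1)$-blocks within one $t$-block. At each such level, the number of blocks met by $F$ strictly decreases. A nonempty $F$ of size at most $r$ therefore branches at no more than $r-1$ levels. Let $t(F)$ be the least level in $\{1,\ldots,r\}$ at which it does not branch.

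Put $t=t(F)$. In each $t$-block met by $F$, its cells have a common value of $i_t$. Change these values independently in the different $t$-blocks. This preserves the number of blocks met at every level, and hence preserves $t(F)$. The resulting classes partition the nonempty sets $F$.

Summing $\Phi_F(W)$ over one class gives a product of fixed probability laws and one factor for each $t$-block that is met. With $\bar a=a^{G_t}$ and $M=R^5G_t$, that factor is

$$\sum_{i<L}\bar a^{\,eM+i}\,\chi\big(W_1(i),\ldots,W_k(i)\big)\,\bar a^{\,eM+L-1-i}.\tag{6.2}$$

Here $k\le r$, and $\chi$ is a fixed product of powers of $a$ and $k$ factors $\widetilde\psi$. It has degree less than $e$ in each entry and norm at most one.

Apply Lemma 2.2 to the displacement in each summand of (6.2). The Newton approximation is linear in the central measure. The summand consequently becomes a fixed polynomial in $i,W_1(i),\ldots,W_k(i)$, of degree less than $e$ in each variable, with signed measures as coefficients. By Lemma 4.2, its sum over $i$ is the same for $W=X^\xi$ and $W=X^0$.

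Each summand changes by at most $\gamma^e$ and has norm at most two afterward. Each $\Phi_F$ therefore changes by $O(n^{-3r})$. Summing over $F$ gives $\|\Phi(X^\xi)-\Phi(X^0)\|=O(n^{-2r})$, which suffices. ∎

### 6.2 An explicit sampler

For a half-integer $t$, the measure $\widetilde\psi(t)$ is a rational combination of $\psi(0),\ldots,\psi(e-1)$. Each of these is the difference of the trace laws of two explicit words of the same length. We can thus compute, from $n,p,Q$, a representation

$$\Phi:=\Phi(X^0)=\sum_sc_s\mu(y_s),\qquad y_s\in\{0,1\}^n.$$

The number of terms, the coefficient bit lengths, and $\Gamma=\sum_s|c_s|$ are polynomial in $n$ for fixed $c$. Each probability $\mu(y_s)(w)$ is $p^{|w|}(1-p)^{n-|w|}$ times the number of occurrences of $w$ as a subsequence of $y_s$. Dynamic programming computes it exactly in polynomial time.

Choose $s$ with probability $|c_s|/\Gamma$, draw a trace $w$ of $y_s$, and accept with probability

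$$\frac{\Phi_+(w)}{\sum_{s'}|c_{s'}|\,\mu(y_{s'})(w)},\qquad \Phi_+=\max(\Phi,0).$$

An accepted word has law $\Phi_+/\|\Phi_+\|$. Since $\mu(x_Q)$ is a probability law, taking the positive part does not increase the distance to it. Normalization at most doubles that distance.

One trial accepts with probability $\|\Phi_+\|/\Gamma\ge1/(2\Gamma)$. Stop after $\lceil2n\Gamma\rceil$ trials, returning the empty word if all fail. This cutoff adds exponentially small error, as does implementing the rational random choices with fair bits. By Proposition 6.1, the output law is within

$$O(n^{-r-1})\le n^{-c-1}\tag{6.3}$$

of $\mu(x_Q)$.

### 6.3 Completing the proofs

*Proof of Theorem 1.1.* The constants are chosen in the order $r,\delta,e$; then $S,\kappa,\alpha$; and finally $K$ and the lower bound on $n$. All parameters and the words $A,B$ are computable in polynomial time.

Assertion 1 is Proposition 5.1, and assertion 2 is (6.3). For assertion 3, read the first row of $X^\xi$ from the marker locations and return $Z\bmod2$.

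For assertion 4, fix an address $i$. Form the increasing tuple containing $i$ and, for each $t$, the addresses obtained from $i$ by setting $i_t$ to $0$ and to $L-1$. It has at most $2r+3$ members.

Consider any tuple of the same nominal type, and distinguish the member in the place of $i$. For each $t$, the members in its $t$-block have prescribed differences in coordinate $t$, and those differences sum to $L-1$. This forces the distinguished member to have address $i$. Thus $u(i)$ is the ratio of two integer sums over that type: the sum of the distinguished location, and the number of tuples.

The estimator in (3.4) remains valid for $x_Q$ and any fixed $k$. For $k\le2r+3$, it is bounded by $n^{O(c)}$ and computable in that time. By Chebyshev's inequality, $n^{O(c)}$ traces determine all these integer sums by rounding, with probability at least $2/3$. The marker locations determine $x_Q$. ∎

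*Proof of Corollary 1.2.* We use the theorem of Valiant and Vazirani [19]. It gives a randomized polynomial-time map on Boolean formulas of size $N$ that preserves unsatisfiability. It sends a satisfiable formula to one with exactly one satisfying assignment with probability $\Omega(1/N)$.

Introduce one unknown and one quadratic equation over $\mathbb F_2$ for each gate of the resulting formula, and require its output to be one. This preserves the number of solutions. Choose $n=N^{O(1)}$ large enough, and pad to $\nu$ unknowns by setting each new unknown to zero. Call the system $Q$.

Run the proposed decoder on $n^c$ independent outputs of the sampler, keeping the time cutoffs of both algorithms. Extract an assignment from its answer, and accept only if that assignment solves $Q$. An unsatisfiable formula is never accepted.

If $Q$ has exactly one solution, the simulated sample is within $1/n$ of $n^c$ independent traces of $x_Q$. Assertions 1 and 3 then give acceptance probability at least $2/3-1/n$. Repeating $O(N)$ times decides satisfiability with one-sided error.

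A polynomial-time decoder therefore implies $\mathrm{NP}=\mathrm{RP}$. For sufficiently small $\beta>0$, a decoder running in time $\exp(n^\beta)$ solves 3-SAT in randomized time subexponential in the number of variables. The randomized exponential time hypothesis excludes this. ∎

*Proof of Corollary 1.3.* Suppose such an algorithm exists. When $|p|\le n$ and $\operatorname{sep}_p(x)\ge n^{-C_0}$, its time bound is at most $n^{c'}$ for an integer $c'$ independent of $p$. Stop it after that many steps. It then reads at most $n^{c'}$ traces, so Corollary 1.2, applied with $c'$, gives $\mathrm{NP}=\mathrm{RP}$. ∎
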